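# Action Representations Learned On-Policy Can Prevent Convergence Under Any Timescale Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The PG-RA algorithm of Chandak et al. (2019) trains a policy over action embeddings by policy gradient, and trains the embeddings to predict actions from on-policy transitions. It is stated to converge when the policy is the slowest learner. We show that this guarantee is false and that no other ordering of the learning rates restores it. Our examples have one-step episodes, a Gaussian policy with affine mean, and a specified initialization. They fail with probability arbitrarily close to one whenever both step sizes have divergent sums and small enough sums of squares, however their ratio varies. With two actions, the policy can cycle forever. It can also become nearly the worst policy, although freezing the pretrained embeddings would make it nearly optimal. With $2^k$ actions and embeddings tied across $k$ actuators, the policy parameters can be made to track any smooth inward-pointing flow on the $k$-dimensional ball, over all time windows of a given length. This happens even though the return is strongly concave for every decoder encountered.

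## 1 Introduction

Action representations allow a reinforcement learning agent to share experience between similar actions. An *internal policy* chooses a point in an embedding space, and a *decoder* turns that point into an action. Chandak et al. (2019) proposed learning the decoder from the agent's own transitions, through a supervised loss that does not involve rewards. Their algorithm, PG-RA, updates the policy and the decoder together. Their convergence theorem states that the policy parameters approach the stationary points of the return, provided that the policy learns more slowly than the decoder.

In this paper we ask how far such a guarantee can be taken. One might hope to strengthen stationarity to policy improvement, or to relax the ordering of the learning rates. We find that the guarantee already fails as stated, and that the obstruction does not depend on the learning rates.

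The difficulty is that the decoder's training data depend on the policy. A fast decoder stays near an equilibrium $\phi^*(\theta)$ that varies with the policy parameters $\theta$. The policy then follows $\nabla_\theta J(\theta,\phi)$ evaluated at $\phi=\phi^*(\theta)$, where $J$ is the return. The last step of the published proof treats this field as a gradient, using a lemma that holds for a fixed decoder. The field need not be the gradient of any function.

A single non-gradient example would leave open an easy repair, such as making the decoder slower. We therefore construct instances that work for all ratios of learning rates at once, including ratios that oscillate or adapt to the data. After the background and related work, we give four results. Each holds with high probability, from a specified initialization, under small square-summable step sizes.

- **Loss of performance.** With two actions and one policy parameter, continued training of the representation takes the uniform policy to a nearly worst policy. Freezing it yields a nearly optimal one (Theorem 1).
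- **A dichotomy for convergence.** There is an instance with two actions and two policy parameters on which the policy gradient tends to zero exactly when the decoder's step sizes are summable. Preconditioners of bounded condition number do not change this (Theorem 2).
- **A literal counterexample.** The dichotomy also holds for a bilinear model of the kind used in the published proof, with all iterates bounded almost surely (Theorem 3).
- **Arbitrary dynamics.** With embeddings tied across actuators, PG-RA can approximately follow any smooth inward-pointing flow on a ball, while the return is strongly concave in the policy parameters. The step sizes determine only the speed (Theorem 4).

## 2 Background

We use finite Markov decision processes (MDPs) whose episodes last one step, so discounting plays no role. In episode $t$ the agent starts in $S_t\sim d_0$, takes action $A_t$, receives $R_t=r(S_t,A_t)\in[0,1]$, and moves to a terminal state $S'_t$. An action sets $k$ binary actuators, so $\mathcal A=\{+,-\}^k$. Its embedding is $w_a=(w_{1,a_1},\dots,w_{k,a_k})\in\mathbb R^k$. Theorems 1 and 2 have $k=1$, which means two actions with free scalar embeddings.

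The internal policy $\pi_i$ draws $E_t\sim\mathcal N(\sigma u_{S_t}(\theta),\sigma^2I)$, where $\sigma>0$ is fixed and each $u_s$ is affine. The decoder $f$ executes the action whose embedding is nearest to $E_t$. The inverse dynamics model is

$$\hat P(a\mid s,s')\propto\exp\big(-\|g_{s,s'}-w_a\|^2\big),$$

with a separate encoder entry $g_{s,s'}\in\mathbb R^k$ for each possible transition. This is the squared-distance model that Chandak et al. report using, with a tabular encoder and without their tanh squashing. Section 4.4 treats their inner-product model.

Writing $\phi=(w,g)$, PG-RA performs the updates

$$\theta_{t+1}=\Gamma(\theta_t+\Delta_t),\qquad \Delta_t=\alpha_tP_t\,\big(R_t-\omega_t(S_t)\big)\nabla_\theta\log\pi_i(E_t\mid S_t),$$

$$\phi_{t+1}=\phi_t+\beta_t\nabla_\phi\log\hat P(A_t\mid S_t,S'_t).$$

Here $\Gamma$ projects onto a closed ball $\mathcal C$, and $P_t=I$ unless stated otherwise. The critic $\omega_t$ is any $[0,1]$-valued function computed from earlier episodes, such as tabular TD(0). The step sizes $\alpha_t,\beta_t\ge0$ and the matrix $P_t$ may also depend on earlier episodes. We write $J(\theta,\phi)$ for the expected reward, $J_t=J(\theta_t,\phi_t)$, and $J^\star$ for the optimum over all policies.

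An *instance* consists of the MDP, the maps $u_s$, the constant $\sigma$, the ball $\mathcal C$, and $(\theta_0,\phi_0)$. A schedule is *$c$-small* if, on every sample path,

$$\sum_t\alpha_t=\infty,\qquad\sum_t(\alpha_t^2+\beta_t^2)\le c.$$

Every deterministic Robbins–Monro schedule becomes $c$-small after rescaling, or after dropping finitely many terms. A statement about an instance holds *with high probability under small steps* if, for each $\delta>0$, there is a $c>0$ such that it has probability at least $1-\delta$ for every $c$-small schedule and every critic. The instance is thus fixed before the schedule is chosen.

The convergence theorem of Chandak et al. (2019, Theorem 2) assumes that:

- the embedding determines the action;
- $\pi_i$ is continuously differentiable in $\theta$;
- $\mathcal C$ is compact with a regular boundary;
- the iterates $\omega_t$ and $\phi_t$ are bounded.

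For $\alpha_t/\beta_t\to0$ and a still faster critic, it concludes that $\theta_t$ converges almost surely to the set where the projected policy gradient vanishes. All these assumptions other than boundedness of $\phi_t$ hold by construction in our setting.

Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $\operatorname{sig}(z)=1/(1+e^{-z})$.

## 3 Related Work

**Action Representations:** Dulac-Arnold et al. (2015) decode by nearest neighbors with given embeddings. Chandak et al. (2019) learn the embeddings and analyze joint training with the multi-timescale method of Borkar (2008). Their theorem is restated by Theocharous et al. (2020, Theorem 10.9). Li et al. (2022) observe that a changing action representation invalidates stored experience, and they correct for this empirically. Our failures occur without replay. We know of no earlier counterexample to the convergence theorem.

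**Learning with Several Losses:** The closest non-convergence results concern games. Letcher (2021) constructs a game on which many gradient methods cycle for small constant learning rates. Hsieh et al. (2021) exhibit spurious attractors for Robbins–Monro schemes, and Mazumdar et al. (2020) show failures of multi-agent policy gradient. Chasnov et al. (2020) study how the ratio of learning rates affects local stability. Ha (2026) shows that nonconvex-PŁ min-max problems require a large ratio. Balduzzi et al. (2020) and Andrade et al. (2021) realize arbitrary dynamics through learning in games.

These works are free to design all the losses. Here the second loss is the prescribed inverse dynamics loss, and it never sees a reward. Moreover, each of our instances defeats every small non-summable schedule, and the orbits in Theorem 4 are approximately independent of the schedule.

**Feedback Through the Data:** Retraining on data influenced by the current model can fail to converge (Perdomo et al., 2020) or settle at a poor point (Miller et al., 2021). Theorem 1 is a phenomenon of this kind. Nota and Thomas (2020) show that the usual treatment of discounting gives a non-gradient field. That effect is absent here, because our policy gradient estimates are unbiased.

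**Techniques:** We use conserved quantities of gradient descent (Du et al., 2018; Kunin et al., 2021), approximation of functions and their derivatives by ridge functions (Hornik et al., 1990), and pathwise control of stochastic approximation noise (Benaïm, 1999). The mechanism in Theorem 2 is inspired by clock escapements and ratchets (Reimann, 2002). We prove the versions that we need.

## 4 Limits of Learning the Decoder On-Policy

We first show that the supervised update can be made to move the decision threshold in response to the policy. We then show that rewards can impose almost any dependence of the return on that threshold. The four theorems combine these two facts.

### 4.1 Reduction of $f$ to a Moving Threshold

Our MDPs have an *anchor* state $s_0$, with $d_0(s_0)=1-\rho$ and zero reward. It leads to one of $n$ terminal states, uniformly and regardless of the action. The other start states are *ordinary*. From an ordinary state the terminal state lies in $\{+,-\}^k$, and it reports each actuator's setting correctly with probability $3/4$, independently across actuators.

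Define the scaled threshold $y_i=(w_{i,+}+w_{i,-})/(2\sigma)$. While $w_{i,+}>w_{i,-}$, actuator $i$ is set to $+$ in state $s$ with probability $\Phi(u_{s,i}(\theta)-y_i)$. We may then write the return as $J(\theta,y)$. For every such policy, some encoder table makes $\hat P$ equal to the true inverse dynamics, so the model is never misspecified.

For a constant $\nu>0$, we initialize

$$w_{i,\pm}=\pm\frac{\nu}{4\sigma},\qquad g_{s_0,s'}=0,\qquad g_{s,s'}=\frac{\sigma\log 3}{\nu}\,s'\quad(s\text{ ordinary}).$$

Then $y_0=0$, and $\hat P$ is the exact inverse dynamics of the uniform policy. This is a perfect outcome of the pretraining phase of PG-RA.

Call a sequence $(\zeta_t)$ *$\eta$-negligible* if every sum of consecutive terms has norm at most $\eta$.

**Lemma 1.** *Fix the ordinary states, the maps $u_s$, the ball $\mathcal C$, and $\nu,Y>0$. Let*

$$D(u,y)=\operatorname{sig}(-\nu y)-\Phi(u-y),$$

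*and suppose that $D(u_{s_0,i}(\theta),Y)<0<D(u_{s_0,i}(\theta),-Y)$ for all $i$ and all $\theta\in\mathcal C$. For every $\eta\in(0,1)$ there are $\rho,n,\sigma$ such that the following holds with high probability under small steps, however $\theta_t$ moves within $\mathcal C$. The iterates $\phi_t$ are bounded, $w_{i,+}>w_{i,-}$ at all times, $|y_{t,i}|\le Y+\eta$, and*

$$y_{t+1,i}=y_{t,i}+\frac{\nu\beta_t}{2\sigma^2}\Big(D\big(u_{s_0,i}(\theta_t),y_{t,i}\big)+e_{t,i}\Big)+\zeta_{t,i},\tag{1}$$

*where $|e_{t,i}|\le\eta$ and $(\zeta_{t,i})_t$ is $\eta$-negligible.*

The proof is in Appendix B. A conservation law keeps the anchor's many encoder entries near zero. The threshold must therefore move to account for the action frequencies at the anchor.

**Lemma 2.** *Let $k=1$, let $|\theta_1|\le2$ on $\mathcal C$, and let $b\ge1$. There are $\nu,L,Y$, depending only on $b$, such that $u_{s_0}(\theta)=-L\theta_1$ satisfies the hypothesis of Lemma 1. If $\eta$ and $c$ are small enough, then on the event of that lemma, whenever $\sum_t\beta_t=\infty$, the following holds for each choice of sign:*

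$$\pm\theta_{t,1}\ge\tfrac12\text{ for all large }t\quad\Longrightarrow\quad\pm y_t\ge2b\text{ for all large }t.\tag{2}$$

**Lemma 3.** *Let $H(\theta,y)$ be smooth, let $\mathcal K$ be a compact box, and let $\eta,r_{\max}>0$. There are finitely many equally likely ordinary states, with affine maps $u_s$ and rewards in $[0,r_{\max}]$, whose expected reward on $\mathcal K$ is*

$$\mathrm{const}+\lambda(H+\tilde H)$$

*for some $\lambda>0$ and some $\tilde H$ with $\|\tilde H\|_{C^2(\mathcal K)}\le\eta$.*

Appendices C and D contain the proofs.

### 4.2 Convergence to a Nearly Worst Policy

**Theorem 1.** *For every $\epsilon>0$ there is an instance with two actions, two start states, and one policy parameter, whose initial policy is uniform and has $J_0=J^\star/2$, with the following properties.*

*(a) If $\beta_t\equiv0$, then $\lim_tJ_t\ge(1-\epsilon)J^\star$ almost surely under every $c$-small schedule.*

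*(b) With high probability under small steps, $\sum_t\beta_t=\infty$ implies $\limsup_tJ_t\le\epsilon J^\star$.*

*Proof.* Choose $b\ge1$ with $\Phi(-b)\le\epsilon$. Let $\mathcal C=[-1,1]$ and $\theta_0=0$, and take the anchor from Lemma 2. The single ordinary state has $u(\theta)=b\theta$ and pays $1$ for action $+$ and $0$ otherwise. Thus $J(\theta,y)=\rho\,\Phi(b\theta-y)$ and $J^\star=\rho$.

While $|y_t|\le Y+1$, the derivative $\partial_\theta J$ is bounded below by a positive constant. We have $\Delta_t=\alpha_t\partial_\theta J+\xi_t$, where $\sum_t\xi_t$ converges almost surely (Appendix A). Projection at $-1$ can only increase $\theta$. Since $\sum_t\alpha_t=\infty$, it follows that $\theta_t=1$ infinitely often. If $j\le t$ is the latest such time, then $\theta_t\ge1+\sum_{l=j}^{t-1}\xi_l$. Hence $\theta_t\to1$.

With a frozen representation, $y_t=0$, so $J_t\to\rho\Phi(b)$. If instead $\sum_t\beta_t=\infty$, then (2) gives $y_t\ge2b$ eventually, and so $J_t\le\rho\Phi(-b)$. ∎

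In this example $\theta_t$ does converge to a constrained stationary point. Even when the conclusion of the convergence theorem holds, the resulting policy can be far worse than the uniform policy from which training began.

### 4.3 Non-Convergence at Every Timescale

**Theorem 2.** *For every $\epsilon\in(0,1)$ and $\kappa\ge1$ there is an instance with two actions and $\theta\in\mathbb R^2$ such that the following holds with high probability under small steps, uniformly over symmetric preconditioners with $I\preceq P_t\preceq\kappa I$. All iterates are bounded, the projection is never active, and:*

*(a) If $\sum_t\beta_t=\infty$, then $\theta_t$ winds infinitely often around the origin. It has a limit point $\bar\theta$ in the interior of $\mathcal C$ with $\inf_t\|\nabla_\theta J(\bar\theta,\phi_t)\|>0$.*

*(b) If $\sum_t\beta_t=\infty$, then $\liminf_tJ_t\le\epsilon J^\star$ and $\limsup_tJ_t\ge(1-\epsilon)J^\star$.*

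*(c) If $\sum_t\beta_t<\infty$, then $\nabla_\theta J(\theta_t,\phi_t)\to0$.*

*Proof (outline).* The rewards confine $\theta$ to a thin ring and push it counterclockwise, except at two gates. The right gate opens when $y$ is large and positive, and the left gate opens when $y$ is large and negative. For any fixed $y$ at least one gate is closed, which allows the force to be a gradient in $\theta$.

If $\theta$ waits at a gate, then by (2) the supervised update eventually opens it. Motion between the gates is irreversible. Slowing either learner therefore only lengthens the wait. The swings in (b) come from one further state, where the internal policy is constant and only the decoded action changes. Appendix E gives the complete proof. ∎

### 4.4 The Bilinear Model

Theorem 2 establishes boundedness on the same event on which convergence fails. The published theorem can also be read as requiring boundedness almost surely, and its proof discusses a bilinear model. We cover that reading as well.

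Take two actions with free embeddings $w_\pm\in\mathbb R^2$. The decoder executes the action that maximizes $w_a\cdot E_t$, and

$$\hat P(a\mid s,s')\propto\exp\big(w_a\cdot\hat g(s,s')\big).$$

The encoder is linear in a single feature: $\hat g(s,s')=\mathbf 1\{s=s_0\}\,g$, with $g\in\mathbb R^2$ trained. Unlike the tabular encoder, it cannot fit the inverse dynamics at the other states.

**Theorem 3.** *For every $\kappa\ge1$ there is an instance of this bilinear model, with $\theta\in\mathbb R^2$, for which conclusions (a) and (c) of Theorem 2 hold with high probability under small steps. Under every $\frac14$-small schedule, all iterates are bounded almost surely.*

The proof is in Appendix F. Take $\alpha_t\propto(t+1)^{-1}$ and $\beta_t\propto(t+1)^{-0.8}$ with small constants, and a TD(0) critic with steps $(t+1)^{-0.6}$. Then every assumption of the convergence theorem holds, and its conclusion fails.

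### 4.5 Arbitrary Dynamics with Concave Returns

The gates above rely on a non-concave return. With several actuators, concavity does not help either. We return to the squared-distance model of Section 2.

**Theorem 4.** *Let $X$ be a smooth, compactly supported vector field on $\mathbb R^k$ with $x\cdot X(x)<0$ for $\|x\|=1$, and let $\Psi^\tau$ be its flow. For all $T,\epsilon>0$ there is an instance with $k$ actuators, $\theta\in\mathbb R^k$ and $\theta_0=0$, such that the following holds with high probability under small steps.*

*(a) The functions $J(\cdot,\phi_t)$ are strongly concave on $\mathcal C$, uniformly in $t$, and the projection is never active.*

*(b) There is a nondecreasing clock $\tau_t$, computed from the step sizes alone, with $\tau_0=0$ and increments at most $\epsilon$, such that*

$$\|\theta_j-\Psi^{\tau_j-\tau_i}(\theta_i)\|\le\epsilon\qquad\text{whenever }i\le j\text{ and }\tau_j-\tau_i\le T.$$

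*(c) If $\sum_t\beta_t=\infty$, then $\tau_t\to\infty$.*

*Proof (outline).* The supervised update moves a rescaled threshold vector $p$ toward $\theta$. The rewards move $\theta$ toward $p+hX(p)$, for a small $h$. Whichever learner is faster catches up with its target and waits for the other. The pair therefore advances along $X$, at a pace set by a scalar copy of the same system. Appendix G gives the complete proof. ∎

For example, let $X$ have an attracting periodic orbit whose basin contains the origin. For large $T$ and small $\epsilon$, PG-RA follows that orbit forever, although each fixed-decoder problem that it meets has a unique local maximum.

## 5 Conclusion

We have identified three limits on guarantees for PG-RA, each under small steps and from a specified initialization. (a) Performance: on-policy training of a perfectly pretrained representation can turn a nearly optimal outcome into a nearly worst one. (b) Convergence: a general guarantee cannot rest on the ordering of the learning rates, since on one instance convergence to stationarity requires summable decoder steps. (c) Structure: with tied embeddings, strong concavity of the return still permits approximately arbitrary dynamics.

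These are worst-case constructions. They do not contradict the experiments of Chandak et al. (2019) or their results for a fixed decoder. We have not treated tabular policies or tanh-squashed embeddings, and we do not know whether Theorem 4 holds with untied embeddings.

# Appendix

## A Control of the Noise

Let $\mathbf E_t$ denote expectation given the episodes before $t$. The score-function identity and the Gaussian second moment give

$$\mathbf E_t\Delta_t=\alpha_tP_t\nabla_\theta J(\theta_t,\phi_t),\qquad\mathbf E_t\|\Delta_t\|^2\le C\alpha_t^2.$$

**Lemma 4.** *Let $\zeta_t=M_t+N_t$, where both terms are determined by episodes $0,\dots,t$. Suppose that $\mathbf E_tM_t=0$ and $\mathbf E_t(\|M_t\|^2+\|N_t\|)\le C(\alpha_t^2+\beta_t^2)$. Under a $c$-small schedule, $\sum_t\zeta_t$ converges almost surely, and $(\zeta_t)$ is $\eta$-negligible with probability at least $1-Cc(16/\eta^2+2/\eta)$.*

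*Proof.* The partial sums of $M_t$ form a martingale with second moment at most $Cc$. They converge, and by Doob's inequality their norm ever exceeds $\eta/4$ with probability at most $16Cc/\eta^2$. Also $\mathbf E\sum_t\|N_t\|\le Cc$, so Markov's inequality handles the second term. ∎

Each proof below involves finitely many such sequences, and $c$ is chosen last. We may therefore make all of them negligible to any desired tolerance on one event of probability at least $1-\delta$. Since $\alpha_t,\beta_t\le\sqrt c$, individual drift increments can be made equally small. Arguments on this event are deterministic and use the next lemma.

**Lemma 5.** *Let $x_{t+1}=x_t+\gamma_tv_t+\zeta_t$ for $t<t^*\le\infty$, where $\gamma_t\ge0$, $|\gamma_tv_t|\le\eta$, and $(\zeta_t)$ is $\eta$-negligible.*

*(a) If $x_0\le a$, and $v_t\le0$ whenever $a<x_t\le a+2\eta$, then $x_t\le a+2\eta$ for all finite $t\le t^*$.*

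*(b) Suppose that $t^*=\infty$ and $\sum_t\gamma_t=\infty$. If $v_t\le-v<0$ whenever $t\ge t_0$ and $x_t>a$, then $x_t\le a+2\eta$ for all large $t$.*

*Proof.* For (a), use induction on $t$, and let $j<t$ be the last time with $x_j\le a$. The drift at time $j$ contributes at most $\eta$, later drifts are nonpositive, and the noise contributes at most $\eta$. For (b), the sequence must fall to $a$ or below after $t_0$, since otherwise it would tend to $-\infty$. Apply (a) from that time. ∎

## B Proof of Lemma 1

The log-likelihood is a sum over actuators. We treat one actuator and omit its index. For a transition $x=(s,s')$, put

$$G_x=g_x/\sigma,\qquad\nu_t=2\sigma(w_+-w_-),\qquad\tilde\beta_t=\beta_t/\sigma^2.$$

Then $\nu_0=\nu$, and the model's log-odds for $+$ are $z_x=\nu_t(G_x-y)$. Let $x$ be the observed transition, and let $\varepsilon_t$ be the indicator that the actuator was set to $+$, minus $\operatorname{sig}(z_x)$. Direct differentiation shows that the update is

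$$G_x\leftarrow G_x+\tilde\beta_t\varepsilon_t\nu_t,\qquad y\leftarrow y-\tfrac12\tilde\beta_t\varepsilon_t\nu_t,\qquad\nu_t\leftarrow\nu_t+8\sigma^4\tilde\beta_t\varepsilon_t(G_x-y).$$

Consequently

$$2y+\sum_xG_x=0\quad\text{at all times.}\tag{3}$$

In the increment of

$$Q=\nu_t^2-8\sigma^4\Big(2y^2+\sum_xG_x^2\Big),$$

the terms linear in $\tilde\beta_t$ cancel. Thus $Q$ changes by $O(\beta_t^2)$ per step while the parameters are bounded.

Let $p_x$ be the probability of transition $x$, and let $q_x$ be the conditional probability of $+$ given $x$. The expected increment of $G_x$ is

$$\tilde\beta_t\nu_tp_x\big(q_x-\operatorname{sig}(z_x)\big).\tag{4}$$

Put $\ell=\operatorname{sig}^{-1}\circ\,\Phi$. When $\nu_t>0$, the log-odds of $q_x$ equal $\ell(u_s-y)\pm\log3$ for ordinary transitions and $\ell(u_{s_0}-y)$ for anchor transitions. Let $\bar\ell\ge\log 3$ bound their absolute values for $\theta\in\mathcal C$ and $|y|\le Y+1$. Set $G_{\max}=Y+1+2\bar\ell/\nu$, and let $N$ be the number of ordinary transitions.

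By compactness, we may shrink $\eta$ so that $\pm D(u_{s_0}(\theta),y)\le-\eta$ whenever $\pm y\in[Y,Y+\eta]$. Given $\epsilon_1\le\min(1,\nu/2)$, let $t^*$ be the first time that one of the following fails for some actuator:

1. $|y|\le Y+1$;
2. $|G_x|\le G_{\max}+1$ for every ordinary transition;
3. $|G_x|\le\epsilon_1$ for every anchor transition;
4. $|\nu_t-\nu|\le\epsilon_1$.

For $t<t^*$, the update of $y$ has the form (1), where $\zeta_t$ is a martingale difference and $|e_t|\le C(\epsilon_1+\rho)$. The constant $C$ depends only on $\nu$ and $Y$. Choose $\epsilon_1$ and $\rho$ so that $|e_t|\le\eta$. Then choose $n$, and afterwards $\sigma$, so that

$$\frac{2Y+2+N(G_{\max}+1)}{n}\le\frac{\epsilon_1}2,\qquad8\sigma^4\big(2(Y+1)^2+N(G_{\max}+1)^2+n\big)\le\frac{\nu\epsilon_1}2.$$

Finally choose $c$, and work on the event that the noise in $y$ and in every $G_x$, stopped at $t^*$, is $\min(\eta,\epsilon_1)/8$-negligible. Take $c$ small enough that the drift increments obey the same bound. Suppose that $t^*$ is finite. We check all four conditions at $t^*$.

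*Condition 1.* Lemma 5(a), applied to $\pm y$, gives $|y|\le Y+\eta$.

*Condition 2.* If $G_x>G_{\max}$, then $z_x\ge\bar\ell$, so (4) is nonpositive. The lower bound is symmetric. Lemma 5(a) gives the condition.

*Condition 3.* All anchor transitions share the same $p_x$ and $q_x$. By (4), the drift of $G_x-G_{x'}$ for two anchor transitions has sign opposite to that of $G_x-G_{x'}$. Lemma 5(a) gives $|G_x-G_{x'}|\le\epsilon_1/2$. By (3) and conditions 1 and 2, the average of the anchor entries has absolute value at most $\epsilon_1/2$. This gives the condition.

*Condition 4.* For small $c$, the total change in $Q$ is at most $\nu\epsilon_1/2$. Conditions 1–3 and the choice of $\sigma$ then give $|\nu_{t^*}^2-\nu^2|\le\nu\epsilon_1$. A single small step cannot make $\nu_t$ negative, so $|\nu_{t^*}-\nu|\le\epsilon_1$.

This contradicts the definition of $t^*$. Hence $t^*=\infty$, and all the conclusions follow. ∎

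## C Proof of Lemma 2

With $\ell$ as above, define the odd function $m(y)=\ell^{-1}(\nu y)-y$. The quantity $D(-L\theta_1,y)$ has the sign of $L\theta_1-m(y)$.

Standard Gaussian tail bounds give $|\ell(x)|\ge x^2/2$, $\ell'(x)\le2(1+|x|)$, and $\ell(x)\sim x^2/2$ as $x\to\infty$. Therefore

$$m'(y)\ge\frac{\nu}{2+2\sqrt{2\nu|y|}}-1,$$

and $m(y)\sim\sqrt{2\nu y}$ as $\nu\to\infty$ for fixed $y>0$.

Let $Y=100b$. Choose $\nu$ so large that $m$ is strictly increasing on $[-Y-1,Y+1]$ and $m(Y)>4m(4b)$. Set $L=2m(4b)$. Then $|L\theta_1|<m(Y)$ on $\mathcal C$, which gives the hypothesis of Lemma 1.

On the compact set where $\frac12\le\theta_1\le2$ and $-Y-1\le y\le3b$, we have $D>0$. Take $\eta\le b/2$ smaller than half the minimum of $D$ on this set. Lemma 5(b), applied to $-y_t$, proves (2) for the positive sign. The other sign is symmetric. ∎

## D Proof of Lemma 3

Let $\mathcal V$ be the closure in $C^2(\mathcal K)$ of the complex span of the functions

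$$\prod_{i=1}^k\Phi(\psi_i\cdot\theta+c_i-y_i),\tag{5}$$

where the vectors $\psi_i$ and the numbers $c_i$ are arbitrary. Difference quotients in the $c_i$ converge in $C^2(\mathcal K)$. Thus $\mathcal V$ also contains these products with $\varphi$ in place of $\Phi$.

Integrate such a product against $\exp(\mathrm i\sum_i\xi_ic_i)$ over $(c_1,\dots,c_k)\in\mathbb R^k$. The integral converges in $C^2(\mathcal K)$, and it is a nonzero multiple of

$$\exp\Big(\mathrm i\sum_i\xi_i(y_i-\psi_i\cdot\theta)\Big).$$

When $\xi_1\ne0$, varying $\psi_1$ gives every frequency in $\theta$. By closure, $\mathcal V$ contains all complex exponentials with real frequencies. The restriction of $H$ to $\mathcal K$ extends to a smooth periodic function, whose Fourier series converges in $C^2$. Hence $H\in\mathcal V$.

Taking real parts, we approximate $H$ by a finite real combination of the functions (5), with coefficients $a_s$. Create one state for each term, with the corresponding affine map $u_s$. Give it the reward

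$$\lambda'\Big(\max_{s'}|a_{s'}|+a_s\mathbf 1\{a=(+,\dots,+)\}\Big),$$

where $\lambda'>0$ is small enough that the rewards lie in $[0,r_{\max}]$. ∎

## E Proof of Theorem 2

**The instance.** Let $\mathcal C$ be the disk of radius $2$, and let $\theta_0=(0,1)$. Choose $b\ge1$ with $\Phi(-b)\le\epsilon/2$, and take the anchor from Lemma 2. Write $\vartheta$ for the polar angle of $\theta$.

We need three smooth functions.

- $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,b]$ and $0$ on $[2b,\infty)$.
- $B_1$ is $2\pi$-periodic, is supported in $[-\pi/12,\pi/12]$ modulo $2\pi$, and equals $2$ on $[-\pi/16,\pi/16]$.
- $B_2$ is $2\pi$-periodic, is supported in $[\pi/12,\pi/8]$ modulo $2\pi$, and has integral $1$ over a period.

Define

$$F_0(\vartheta,y)=1-\chi(y)B_1(\vartheta)-\chi(-y)B_1(\vartheta-\pi),$$

$$F(\vartheta,y)=F_0(\vartheta,y)-\frac{\chi(y)B_2(\vartheta)+\chi(-y)B_2(\vartheta-\pi)}{\chi(y)+\chi(-y)}\int_0^{2\pi}F_0(\vartheta',y)\,d\vartheta'.$$

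The denominator is at least $1$. For each $y$, the function $F(\cdot,y)$ has mean zero. For every integer $j$:

- (F1) $F=1$ on the *free arc* $[j\pi+\pi/8,\;j\pi+7\pi/8]$.
- (F2) $F=1$ if $|\vartheta-j\pi|\le\pi/4$ and $(-1)^jy\ge2b$.
- (F3) $F=-1$ if $|\vartheta-j\pi|\le\pi/16$ and $(-1)^jy\le b$.

Let $F_{\max}=\sup|F|$ and $\Lambda=400\kappa^2(F_{\max}+1)^2$. For $\|\theta\|\ge1/2$, set

$$H(\theta,y)=\int_0^\vartheta F(\vartheta',y)\,d\vartheta'-\Lambda(\|\theta\|-1)^2.$$

This is single-valued because $F$ has mean zero. Extend it smoothly to the inner disk.

Apply Lemma 3 with $r_{\max}=\epsilon/4$, and give the resulting states total probability $\rho/2$. Add one more ordinary state, of probability $\rho/2$, with $u\equiv0$ and reward $\mathbf 1\{a=+\}$. This state does not affect $\nabla_\theta J$. For some $\lambda>0$, we obtain

$$\nabla_\theta J=\lambda(\nabla_\theta H+e),\qquad\|e\|\le\frac1{4\kappa}\qquad\text{on }\mathcal C\times[-Y-1,Y+1].\tag{6}$$

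Choose $\rho,n,\sigma$ by Lemmas 1 and 2, and work on their event.

**Confinement.** Lift $\vartheta_t$ to the real line by following the small steps of $\theta_t$. Consider the three functions $\|\theta\|$ and $V_\pm=\pm\vartheta-\Lambda(\|\theta\|-1)^2$. By Lemma 4, we may assume that $\sum_t\|\Delta_t\|^2$ is as small as we wish. While $\frac12\le\|\theta_t\|\le\frac32$, the projection is then inactive. For each of the three functions $V$, Taylor's formula gives

$$V(\theta_{t+1})-V(\theta_t)=\lambda\alpha_t\nabla V^\top P_t(\nabla_\theta H+e)+\zeta_t.\tag{7}$$

Here $\zeta_t$ is a martingale difference plus $O(\|\Delta_t\|^2)$, so we may take it negligible to any tolerance.

For $V=\|\theta\|$ and $\|\theta\|>1$, we have

$$\nabla V^\top P_t(\nabla_\theta H+e)\le-2\Lambda(\|\theta\|-1)+\kappa(2F_{\max}+1).$$

A symmetric bound holds for $\|\theta\|<1$. Put $\epsilon_2=\kappa(F_{\max}+1)/\Lambda$. Lemma 5(a) shows that $|\|\theta_t\|-1|\le2\epsilon_2$ for all $t$. In particular,

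$$|\|\theta_t\|-1|\le0.1,\qquad\Lambda(\|\theta_t\|-1)^2\le0.01.$$

We may also assume that $|\vartheta_{t+1}-\vartheta_t|\le0.01$.

**One-way motion.** Where $F=\pm1$, we have $\nabla_\theta H=\nabla V_\pm$ and $\|\nabla V_\pm\|\ge1/2$. It follows that

$$\nabla V_\pm^\top P_t(\nabla V_\pm+e)\ge\|\nabla V_\pm\|\big(\|\nabla V_\pm\|-\tfrac14\big)\ge\tfrac18.$$

Suppose that $F(\vartheta_t,y_t)=\pm1$, with the same sign, for all $t_1\le t<t_2$. Summing (7) gives

$$\pm(\vartheta_{t_2}-\vartheta_{t_1})\ge\frac\lambda8\sum_{t=t_1}^{t_2-1}\alpha_t-0.02.\tag{8}$$

Thus an interval of length $0.05$ cannot be crossed downward while $F=1$ on it, or upward while $F=-1$ on it.

**Part (a).** Suppose that $\sum_t\beta_t=\infty$ but $\vartheta_t\not\to+\infty$. By (F1) and (8), no free arc is ever crossed downward. Hence $Z=[\liminf\vartheta_t,\limsup\vartheta_t]$ is bounded. For the same reason, $Z$ overlaps each free arc in length at most $0.05$.

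Since $\sum_t\alpha_t=\infty$, inequality (8) shows that $Z$ is not contained in the interior of a free arc. It therefore lies within $0.05$ of some interval $[j\pi-\pi/8,\,j\pi+\pi/8]$. For all large $t$, we then have $|\vartheta_t-j\pi|\le\pi/4$, and so

$$(-1)^j\theta_{t,1}\ge0.9\cos(\pi/4)>\tfrac12.$$

By (2), eventually $(-1)^jy_t\ge2b$. By (F2), $F(\vartheta_t,y_t)=1$ from then on, and (8) gives $\vartheta_t\to+\infty$. This is a contradiction.

Hence $\vartheta_t\to+\infty$, and $\theta_t$ has a limit point $\bar\theta$ on the ring with angle within $0.01$ of $\pi/2$. By (F1) and (6), $\|\nabla_\theta J(\bar\theta,y)\|\ge\lambda/4$ for all $|y|\le Y+1$.

**Part (b).** If $y_t\le b$ for all large $t$, then (F3) and (8) prevent any further upward crossing of the intervals $|\vartheta-2j\pi|\le\pi/16$. This contradicts $\vartheta_t\to+\infty$. Thus $y_t>b$ infinitely often, and likewise $y_t<-b$ infinitely often. The claim follows from

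$$\Phi(-y_t)\le\frac{2J_t}\rho\le\Phi(-y_t)+\frac\epsilon4,\qquad1\le\frac{2J^\star}\rho\le1+\frac\epsilon4.$$

**Part (c).** This is the usual argument for gradient methods with errors (Bertsekas and Tsitsiklis, 2000). If $\sum_t\beta_t<\infty$, then $\sum_t|y_{t+1}-y_t|<\infty$. Write $\mathsf g_t=\nabla_\theta J(\theta_t,y_t)$. Taylor's formula gives

$$J_{t+1}-J_t\ge\alpha_t\|\mathsf g_t\|^2+M_t-C\big(\|\Delta_t\|^2+|y_{t+1}-y_t|\big),$$

where $\sum_tM_t$ converges almost surely. Since $J$ is bounded, $\sum_t\alpha_t\|\mathsf g_t\|^2<\infty$, and so $\liminf_t\|\mathsf g_t\|=0$.

Suppose that $\|\mathsf g_t\|>2a$ infinitely often, for some $a>0$. Consider the stretch from such a time until $\|\mathsf g_t\|$ first falls below $a$. Over late stretches, the sums of $\alpha_t$, of the actor's noise, and of $|y_{t+1}-y_t|$ all tend to zero. The change in $(\theta,y)$ therefore tends to zero, which contradicts the Lipschitz continuity of $\nabla_\theta J$. ∎

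## F Proof of Theorem 3

The proofs of parts (a) and (c) in Appendix E use only the following properties of the representation:

- the return is a smooth function $J(\theta,y)$ satisfying (6);
- $|y_t|\le Y+1$ and $|y_{t+1}-y_t|\le C\beta_t$;
- implication (2) holds for some $b>0$.

We verify these with $b=1/4$. Keep $\mathcal C$ and $\theta_0$ as before, and let $\sigma=1$ and $d_0(s_0)=1/2$. The anchor has one successor, zero reward, and mean $u_{s_0}(\theta)=\theta_1(1,1)$.

**The representation.** Put $v_\pm=(w_+-w_-)/\sqrt2\pm g$, and initialize $v_+=(1,0)$ and $v_-=(0,1)$. Only anchor episodes change $\phi$. In such an episode, let $z=(w_+-w_-)\cdot g$ and $\varepsilon_t=\mathbf 1\{A_t=+\}-\operatorname{sig}(z)$. The update leaves $w_++w_-$ fixed and multiplies $v_\pm$ by $1\pm\sqrt2\beta_t\varepsilon_t$.

The vectors $v_\pm$ therefore keep their directions. For $c\le1/4$, the product $\Pi=\|v_+\|\|v_-\|$ stays in $[\frac12,1]$ on every sample path. Define $y=\log(\|v_+\|/\|v_-\|)$. Then $z=\Pi\sinh(y)/\sqrt2$, and $w_+-w_-$ has direction

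$$\mathbf n(y)=\frac{(e^{y/2},e^{-y/2})}{\sqrt{2\cosh y}}.$$

Action $+$ has probability $\Phi(\mathbf n(y)\cdot u_s(\theta))$. In an anchor episode, $y$ changes by $2\sqrt2\beta_t\varepsilon_t+O(\beta_t^2)$. Consequently

$$y_{t+1}=y_t+\sqrt2\beta_t\Big[\Phi\big(\theta_{t,1}(\mathbf n_1+\mathbf n_2)\big)-\operatorname{sig}\big(\Pi\sinh(y_t)/\sqrt2\big)\Big]+\zeta_t,$$

where $(\zeta_t)$ satisfies the hypotheses of Lemma 4 without any stopping.

Since $1\le\mathbf n_1+\mathbf n_2\le\sqrt2$, there is a $Y$ such that the bracket is negative for all $y>Y$ and positive for all $y<-Y$. Almost surely, $(\zeta_t)$ is $\eta$-negligible for some finite random $\eta$. Lemma 5(a) then shows that $y_t$, and hence $\phi_t$, is bounded almost surely. With high probability under small steps, it gives $|y_t|\le Y+1$.

If $\theta_1\ge1/2$ and $y\le3/4$, the bracket is at least

$$\Phi(1/2)-\operatorname{sig}\big(\sinh(3/4)/\sqrt2\big)>0.04.$$

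Lemma 5(b) and symmetry give (2) with $b=1/4$.

**The rewards.** Consider the $C^2$-closure of the span of the functions $\Phi(\mathbf n(y)\cdot u(\theta))$, over all affine $u$. Every odd derivative of $\Phi$ at zero is nonzero. Differentiating in the coefficients of $u$ at $u=0$ therefore places in this closure every odd-degree monomial in the quantities $\mathbf n_i$ and $\mathbf n_i\theta_j$.

Multiplying by powers of $\mathbf n_1^2+\mathbf n_2^2=1$ shows that the closure contains $\mathbf n_1\,q(\mathbf n_1^2,\theta)$ for every polynomial $q$. Now $\mathbf n_1>0$, and $y\mapsto\mathbf n_1^2=\operatorname{sig}(2y)$ is a diffeomorphism onto its image. These functions therefore approximate every smooth $H(\theta,y)$ in $C^2$ on compact boxes. Assigning rewards as in Appendix D gives (6). ∎

## G Proof of Theorem 4

Fix a small $h>0$. In this proof, $C$ denotes constants that depend only on $X$ and $k$.

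**The instance.** Let $\mathcal C$ be the ball of radius $2$. For a small $\lambda_0>0$, set

$$\nu=8\varphi(0),\qquad u_{s_0}(\theta)=-\lambda_0\theta,\qquad Y=3\lambda_0,\qquad p=y/\lambda_0.$$

For $|\theta_i|\le2$ and $|p_i|\le4$, Taylor expansion gives

$$D(-\lambda_0\theta_i,\lambda_0p_i)=\varphi(0)\lambda_0\big(\theta_i-p_i+O(\lambda_0^2)\big).$$

Choose $\lambda_0$ so that the vector of error terms has norm at most $h^2/2$. The hypothesis of Lemma 1 then holds. Apply Lemma 3 to

$$H(\theta,y)=-\tfrac12\|\theta-p-hX(p)\|^2.$$

The Hessian of $H$ in $\theta$ is $-I$. A sufficiently accurate approximation therefore makes $J(\cdot,y)$ uniformly strongly concave on $\mathcal C$ for $y\in[-Y-1,Y+1]^k$. Finally, apply Lemma 1 with $\eta$ small enough in terms of $h$, $\lambda_0$ and $k$.

Let $t^*$ be the first time that $\|\theta_t\|>3/2$. With high probability under small steps, for $t<t^*$ the projection is inactive and

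$$\theta_{t+1}=\theta_t+\alpha'_t\big(p_t+hX(p_t)-\theta_t+e_t\big)+\zeta_t,$$

$$p_{t+1}=p_t+\beta'_t\big(\theta_t-p_t+e'_t\big)+\zeta'_t.$$

Here $\alpha'_t$ and $\beta'_t$ are fixed positive multiples of $\alpha_t$ and $\beta_t$. They are at most $h^2$, as are $\|e_t\|$ and $\|e'_t\|$. Both noise sequences are $h^2$-negligible.

The estimates below concern times up to and including $t^*$. Along any unit direction, the drift of $\theta_t-p_t$ is nonpositive once that component exceeds $h\sup\|X\|+h^2$. Lemma 5(a) gives

$$\|\theta_t-p_t\|\le Ch.\tag{9}$$

**The clock.** Starting from $\bar\tau_0=\tau_0=0$, define

$$\bar\tau_{t+1}=\bar\tau_t+\alpha'_t(\tau_t+h-\bar\tau_t),\qquad\tau_{t+1}=\tau_t+\beta'_t(\bar\tau_t-\tau_t).$$

By induction, $0\le\bar\tau_t-\tau_t\le h$. Both sequences are therefore nondecreasing, with increments at most $h$.

If they are bounded, their difference converges. Its limit must be $h$, because $\sum_t\alpha'_t=\infty$. If also $\sum_t\beta'_t=\infty$, the limit must be $0$, which is impossible. This proves (c).

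**Short windows.** Fix $i\le j$ and a vector $Z$. For $i\le t\le j$, define

$$U_t=\theta_t-p_i-(\bar\tau_t-\tau_i)Z-\sum_{l=i}^{t-1}\zeta_l,\qquad V_t=p_t-p_i-(\tau_t-\tau_i)Z-\sum_{l=i}^{t-1}\zeta'_l.$$

Put $K=h\max_{i\le t\le j}\|X(p_t)-Z\|+3h^2$. Subtracting the clock recursions gives

$$\|U_{t+1}\|\le(1-\alpha'_t)\|U_t\|+\alpha'_t(\|V_t\|+K),$$

$$\|V_{t+1}\|\le(1-\beta'_t)\|V_t\|+\beta'_t(\|U_t\|+K).$$

The two sequences

$$\|U_i\|+\frac{2K}h(\bar\tau_t-\tau_i)\qquad\text{and}\qquad\|U_i\|+K+\frac{2K}h(\tau_t-\tau_i)$$

satisfy these recursions with equality. They dominate $\|U_t\|$ and $\|V_t\|$ at $t=i$, and hence at all later times in the window. Using (9), we conclude that

$$\|p_j-p_i-(\tau_j-\tau_i)Z\|\le Ch+h\|Z\|+K\Big(1+\frac{2(\tau_j-\tau_i)}h\Big).\tag{10}$$

Suppose that $\tau_j-\tau_i\le2\sqrt h$. Taking $Z=0$ in (10) gives $\|p_t-p_i\|\le C\sqrt h$ throughout the window. For $Z=X(p_i)$ we then have $K\le Ch^{3/2}$, and a second application gives

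$$\|p_j-p_i-(\tau_j-\tau_i)X(p_i)\|\le Ch.\tag{11}$$

**Confinement and long windows.** Any time interval can be cut into pieces of clock length between $\sqrt h$ and $2\sqrt h$, followed by at most one shorter piece.

There is a $c_0>0$ with $x\cdot X(x)\le-c_0$ for $1\le\|x\|\le1+c_0$. By (11), a full piece that starts in this shell changes $\|p\|^2$ by at most $-2c_0\sqrt h+Ch$, which is negative for small $h$. Within any piece, $p$ moves by at most $C\sqrt h$. Thus $\|p_t\|\le1+C\sqrt h$ throughout. Together with (9), this rules out a finite $t^*$ and completes (a).

By (11), over each piece $p$ differs from the exact flow by at most $Ch$. A window of clock length at most $T$ contains at most $T/\sqrt h+1$ pieces, and the flow over that time is $e^{CT}$-Lipschitz. Summing these errors and using (9) gives

$$\|\theta_j-\Psi^{\tau_j-\tau_i}(\theta_i)\|\le Ce^{CT}(T+1)\sqrt h.$$

Choosing $h$ small enough proves (b). ∎
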